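# One Tracking Lemma Suffices: A Short Convergence Proof for SO-Lazy-BiO

Claude

*Autonomous unpublished manuscript*

## Abstract

SO-Lazy-BiO is a stochastic bilevel method that recomputes its Hessian-vector and Jacobian-vector products only once every $N$ iterations. Its main theorem gives an $\mathcal O(\sqrt{N/T})$ stationarity rate, with a separate term for each of five noise sources. The original proof combines several coupled error recursions in a weighted potential function. We replace them by one tracking lemma. After the momentum is split into two parts, every auxiliary variable is a single fresh stochastic gradient step away from its value at its last refresh. One induction then bounds all the errors by the same scalar sequence. The proof is self-contained, covers both options of the algorithm, and needs no bound on the iterates. It gives the original bound term by term, with a constant independent of $N$ and $T$. This constant depends on the ratio of the Jacobian noise to the initial error, and we show that such dependence is unavoidable.

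## 1 Introduction

**1) Background and Motivation:** Consider the stochastic bilevel problem

$$\min_{x\in\mathbb R^{d_x}}\ \ell(x)\triangleq f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$

where the upper-level (UL) objective $f$ and the lower-level (LL) objective $g$ are accessed through samples. Hypergradient methods for (1) spend much of their time on Hessian-vector products (HVPs) and Jacobian-vector products (JVPs). The SO-Lazy-BiO paper, cited below as [SO], proposes to compute these products once every $N$ iterations. Its main result, Theorem 5.5, implies that $\mathcal O(\epsilon^{-2})$ products still suffice to reach $\mathbb E\|\nabla\ell\|^2\le\epsilon$.

**2) Technical Challenges:** A stale product was computed at an old point, and its sampling error is reused, so that error is no longer conditionally centered. The analysis in [SO] compares the stale JVP with its current value, which requires estimates for the motion of both $x$ and $y$ within each period. It uses four supporting lemmas, six further lemmas, a potential function with three tuned weights, and nine step-size constraints. This raises a question:

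> **(Q)**: Can the lazy algorithm be analyzed by a single estimate that makes no distinction between lazy and non-lazy variables?

We show that it can. Our contributions are the following.

- We prove the main theorem of [SO] from the descent inequality and one tracking lemma (Lemma B.2). There is no weighted potential, no estimate of the motion of $y$, and no separate staleness error.
- The proof rests on two observations. Feeding the same JVP into a moving average several times amounts to one larger step with that JVP. Also, a comparison sequence that decays slowly enough dominates every tracking error, whatever the refresh period.
- We make the hidden constant explicit and prove that it cannot be uniform in the initial error. The uniform statement is Theorem 5.4, in which the Jacobian variance carries an extra factor $N$.

## 2 Related Work

① **Single-Loop Bilevel Optimization:** The regularity facts of Lemma A.1 go back to Ghadimi & Wang (2018). SOBA (Dagréou et al., 2022) updates the UL, LL and linear-system variables simultaneously. MA-SOBA (Chen et al., 2024) adds a moving average in the manner of Ghadimi et al. (2020) and is the case $N=1$ of SO-Lazy-BiO. From that analysis and from [SO] we take the plan of bounding tracking errors by the squared UL steps and absorbing these in the descent inequality. Recent analyses of other single-loop methods include Zhou et al. (2026) and Pan & Yang (2026). They keep the linear-system variable bounded by samplewise assumptions and by projection, respectively.

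② **Tracking Moving Targets:** Our one-step inequality is the standard one for stochastic gradient descent (SGD) with a drifting minimizer; see Cutler et al. (2021). Shen & Chen (2022) and Huang et al. (2024) treat chains of coupled sequences in a common framework, which can include momentum as a further sequence. Their sequences receive fresh noise at every iteration.

③ **Infrequent and Delayed Evaluations:** Lazy Hessians are used in Newton-type methods by Doikov et al. (2023) and, for bilevel problems, by Yang et al. (2026). Slowly varying sequences are a familiar device for absorbing delays (Stich & Karimireddy, 2019), and our comparison sequence is in that spirit. What we add is the splitting of the momentum and a tracking lemma whose step may span any part of a period. We know of no earlier proof of the theorem other than the one in [SO].

## 3 Preliminaries

**1) The Hypergradient:** Write $H=\nabla^2_{yy}g$ and $J=\nabla^2_{xy}g$. With all derivatives evaluated at $(x,y^*(x))$, define

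$$z^*(x)=-H^{-1}\nabla_yf,\qquad p^*(x)=\nabla_xf,\qquad r^*(x)=Jz^*(x).$$

Implicit differentiation gives $\nabla\ell=p^*+r^*$.

**2) Notation:** A subscript $t$ on a derivative means evaluation at $(x_t,y_t)$, and a hat marks a minibatch estimate. The $\sigma$-field $\mathcal F_t$ is generated by the samples drawn before iteration $t$. Matrix norms are operator norms. A constant is *structural* if it depends only on the Lipschitz constants, the bounds $B_{f_y},B_{g_{xy}}$ and the modulus $\mu_g$ in Assumptions 5.1 and 5.2. We write $a\lesssim b$ if $a\le Cb$ for a structural $C$.

## 4 The SO-Lazy-BiO Algorithm

Let $P$ be the JVP period: $P=N$ in **Option I** and $P=1$ in **Option II**. Writing $m_t$ for the momentum $\bar h^f_t$, Algorithm 1 of [SO] with constant parameters reads

$$
\begin{aligned}
y_{t+1}&=y_t-\beta\,\hat\nabla_yg_t,\\
z_{t+1}&=z_t-\gamma\,(\hat H_tz_t+\hat\nabla_yf_t)\ \text{ if }N\mid t,\qquad z_{t+1}=z_t\ \text{ otherwise},\\
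v_t&=\hat J_tz_t\ \text{ if }P\mid t,\qquad v_t=v_{t-1}\ \text{ otherwise},\\
m_{t+1}&=(1-\mu)m_t+\mu\,(\hat\nabla_xf_t+v_t),\\
x_{t+1}&=x_t-\alpha m_t.
\end{aligned}\tag{2}
$$

The starting point $(x_0,y_0,z_0)$ is deterministic. With $\ell^*=\inf\ell$, its error is

$$\Delta_0=\ell(x_0)-\ell^*+\|y_0-y^*(x_0)\|^2+\|z_0-z^*(x_0)\|^2.$$

The initial momentum is left unspecified in [SO]. We take $m_0=0$, as in MA-SOBA. For any other deterministic $m_0$, our upper bounds hold with the same proof once $\|m_0-\nabla\ell(x_0)\|^2$ is added to $\Delta_0$.

## 5 Theoretical Performance Analysis

### 5.1 Assumptions

**Assumption 5.1** (UL Objective). The gradients $\nabla_xf$ and $\nabla_yf$ are Lipschitz in $(x,y)$, $\|\nabla_yf(x,y^*(x))\|\le B_{f_y}$ for all $x$, and $\ell^*>-\infty$.

**Assumption 5.2** (LL Objective). The function $g$ is twice differentiable, $H$ and $J$ are Lipschitz in $(x,y)$, and everywhere $\mu_gI\preceq H\preceq L_gI$ and $\|J\|\le B_{g_{xy}}$, with $\mu_g>0$.

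**Assumption 5.3** (Stochastic Gradients). Given $\mathcal F_t$, the estimates $\hat\nabla_xf_t$, $\hat\nabla_yf_t$, $\hat\nabla_yg_t$, $\hat J_t$, $\hat H_t$ are unbiased. Their mean squared errors are at most $\sigma_{f_x}^2$, $\sigma_{f_y}^2$, $\sigma_{g_y}^2$, $\sigma_{g_{xy}}^2$, $\sigma_{g_{yy}}^2$, respectively.

These are the assumptions of [SO], with one omission repaired. There, $\nabla_xf$ is stated to be Lipschitz only in $y$. The proof there also uses that $\nabla\ell$ is Lipschitz (its Lemma D.1), which does not follow: take $f$ independent of $y$. We use Lipschitz continuity of $\nabla_xf$ in $x$ only to conclude that $p^*$ is Lipschitz. Under the other assumptions, that conclusion is equivalent to $\nabla\ell$ being Lipschitz.

### 5.2 Main Convergence Results

We first give a bound for general step-sizes. Define the noise level

$$S=\beta\,\big(\sigma_{g_y}^2+\sigma_{f_x}^2+P\sigma_{g_{xy}}^2\big)+\gamma\,\big(\sigma_{g_{yy}}^2+\sigma_{f_y}^2\big).$$

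**Theorem 5.4** (General Step-Sizes). *Under Assumptions 5.1–5.3, there is a structural $c\in(0,1)$ with the following property. If*

$$\mu=\beta=\gamma/N,\qquad 0<\alpha\le c\beta,\qquad \gamma\,(1+\sigma_{g_{yy}}^2+\sigma_{g_{xy}}^2)\le c,\tag{3}$$

*then for both options and all $N,T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\ell(x_t)\|^2\lesssim\frac{\Delta_0}{\alpha T}+S.\tag{4}$$

Choosing the step-sizes yields the main theorem of [SO], under the same number. There, $T$ is a whole number of periods. We need only $T\ge N$.

**Theorem 5.5** (Convergence Rate of SO-Lazy-BiO). *Under Assumptions 5.1–5.3, let $T\ge N$. There are constant parameters $\alpha,\beta,\mu=\mathcal O(1/\sqrt{NT})$ and $\gamma=\mathcal O(\sqrt{N/T})$ for which Option I satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\ell(x_t)\|^2=\mathcal O\!\left(\sqrt{\frac NT}\,\big(\Delta_0+\sigma_{g_{yy}}^2+\sigma_{f_y}^2\big)+\frac{\sigma_{g_y}^2+\sigma_{g_{xy}}^2+\sigma_{f_x}^2}{\sqrt{NT}}\right).\tag{5}$$

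*No hidden constant depends on $N$ or $T$. The one in (5) is a structural multiple of $(1+\sigma_{g_{yy}}^2+\sigma_{g_{xy}}^2)\,\omega$, where*

$$\omega=\sqrt{1+\sigma_{g_{xy}}^2/D},\qquad D=\Delta_0+\sigma_{g_{yy}}^2+\sigma_{f_y}^2,$$

*and $\omega=1$ if $D=0$. The same statement holds for Option II with $\omega=1$.*

Both theorems are proved in Appendix B. Taking $T$ of order $N\epsilon^{-2}$ recovers the complexity bound of [SO].

**Corollary 5.6** (Computation Complexity). *With $\mathcal O(1)$ batches, a uniformly random iterate of Option I satisfies $\mathbb E\|\nabla\ell\|^2\le\epsilon$ after $\mathcal O(N\epsilon^{-2})$ gradients and $\mathcal O(\epsilon^{-2})$ HVPs and JVPs.*

### 5.3 Necessity of the Factor $\omega$

The statement in [SO] does not say what its hidden constant may depend on. The next result, proved in Appendix C, shows that neither a different proof nor different step-sizes can remove $\omega$.

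**Proposition 5.7** (Lower Bound on the Constant). *For every $N$ there is a problem with*

$$\sigma_{g_y}=\sigma_{g_{xy}}=1,\qquad\sigma_{f_x}=\sigma_{f_y}=\sigma_{g_{yy}}=0,\qquad\Delta_0=\frac1{2N},$$

*satisfying Assumptions 5.1 and 5.2 with all constants equal to $1$, for which the following holds. For Option I with $m_0=0$, $T=N^2$ and any deterministic $\alpha,\beta,\gamma,\mu$, the left side of (5) is at least $\omega/9$ times the expression inside the $\mathcal O$.*

Thus (5) is false for Option I if its constant must also be independent of $\Delta_0$. Under that reading, the term $\sigma_{g_{xy}}^2/\sqrt{NT}$ has to be enlarged, and Theorem 5.4 shows that $\sqrt{N/T}\,\sigma_{g_{xy}}^2$ suffices.

The factor does not appear in [SO] because its Eq. (10) weights the error of a reused JVP by $\mu^2$, as though that error were centered at every step. Our proof also avoids two other unsupported steps there. One is the bound $\|z_t\|\le B_z$ in its Eq. (13). The other is the use of $z^*(x)$ as the solution of the linear system at the current $y$ in its Eqs. (18) and (19).

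## 6 Conclusion

Measured from its last refresh, each auxiliary variable of SO-Lazy-BiO takes one ordinary SGD step toward a Lipschitz target. One lemma therefore controls all of them, and the convergence theorem follows from the descent inequality. Laziness enters only through the size of that step, which multiplies the variance of each oracle by its refresh period.

## References

[SO] *SO-Lazy-BiO: Accelerating Bilevel Optimization with Reduced Second-Order Information Computation.* Manuscript.

X. Chen, T. Xiao, K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *JMLR* 25, 2024.

J. Cutler, D. Drusvyatskiy, Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.

M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

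N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.

S. Ghadimi, A. Ruszczyński, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.* 30, 2020.

S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Y. Huang, Z. Wu, S. Ma, Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743, 2024.

L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

H. Shen, T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.

S. U. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

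S. Yang, C. Liu, L. Chen, J. C. S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.

Y. Zhou, L. Luo, G. Dai, H. Ye. On the convergence of single-loop stochastic bilevel optimization with approximate implicit differentiation. arXiv:2602.23633, 2026.

## A Supporting Lemma

**Lemma A.1.** *There is a structural $L\ge\max\{1,L_g\}$ such that $y^*,z^*,p^*,r^*,\nabla\ell$ are $L$-Lipschitz, $\|z^*\|\le L$, and $\|\nabla\ell(x_0)\|^2\le2L\Delta_0$.*

*Proof.* The Jacobian of $y^*$ is $-H^{-1}J^\top$, which is bounded. Hence $y^*$ is Lipschitz, and so is $p^*$. Along $(x,y^*(x))$, the maps $J$, $\nabla_yf$ and $H^{-1}$ are bounded and Lipschitz. For the last of these, use $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$. Their products $z^*$ and $r^*$ are therefore bounded and Lipschitz, and $\nabla\ell=p^*+r^*$ is Lipschitz. Finally,

$$\ell^*\le\ell\big(x_0-\nabla\ell(x_0)/L\big)\le\ell(x_0)-\|\nabla\ell(x_0)\|^2/(2L).\qquad\square$$

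## B Theoretical Analysis of Both Options

Put $\lambda=\min\{1,\mu_g\}$, and assume (3) with some $c\le\min\{1/(2L),\lambda/16\}$. We fix $c$ in Section B.4, and no constant before that point depends on it. All iterates are square-integrable, because the updates grow at most linearly and the noises have finite variance.

### B.1 Reformulation of the Algorithm

Split the momentum as $m_t=p_t+r_t$, where $r_0=r^*(x_0)$, $p_0=m_0-r_0$, and

$$p_{t+1}=(1-\beta)p_t+\beta\,\hat\nabla_xf_t,\qquad r_{t+1}=(1-\beta)r_t+\beta v_t.$$

Let $s$ be the last multiple of $P$ strictly before $t$. Then $v_s=\dots=v_{t-1}=\hat J_sz_s$, so

$$r_t=r_s-\eta\,(r_s-\hat J_sz_s),\qquad\eta=1-(1-\beta)^{t-s}\in\big[(t-s)\beta/2,\ P\beta\big].\tag{6}$$

The range of $\eta$ follows from $1-n\beta\le(1-\beta)^n\le1/(1+n\beta)$ with $n=t-s\le P$ and $P\beta\le1$. The reused sample appears only once in (6), and it is unbiased given $\mathcal F_s$.

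### B.2 Descent in the Upper-Level Objective

**Lemma B.1.** *For every $T\ge1$,*

$$\sum_{t<T}\mathbb E\|\nabla\ell(x_t)\|^2+\frac12\sum_{t<T}\mathbb E\|m_t\|^2\le\frac{2\Delta_0}\alpha+\sum_{t<T}\mathbb E\|m_t-\nabla\ell(x_t)\|^2.$$

*Proof.* Since $\nabla\ell$ is $L$-Lipschitz and $L\alpha\le1/2$,

$$\frac2\alpha\big(\ell(x_{t+1})-\ell(x_t)\big)\le-2\langle\nabla\ell(x_t),m_t\rangle+\frac12\|m_t\|^2=\|m_t-\nabla\ell(x_t)\|^2-\|\nabla\ell(x_t)\|^2-\frac12\|m_t\|^2.$$

Sum over $t<T$ and take expectations. $\square$

### B.3 One Bound for All Approximation Errors

Let $\theta=\lambda\beta/8$, and define the deterministic comparison sequence

$$B_0=\Delta_0+S,\qquad B_{t+1}=(1-\theta)B_t+\theta\big(S+c^2\,\mathbb E\|m_t\|^2\big).\tag{7}$$

By induction, $B_t\ge S$ for all $t$.

**Lemma B.2** (Tracking). *Let $w^*$ be $L$-Lipschitz, let $(w_t)$ be adapted and square-integrable, and put $e_t=w_t-w^*(x_t)$. Suppose that $\|e_0\|^2\lesssim\Delta_0$. Suppose also that each $t\ge1$ has deterministic $s\in\{0,\dots,t-1\}$ and $\eta\in[(t-s)\beta/2,\gamma]$ with*

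$$w_t=w_s-\eta\,(Ae_s+b+\xi),$$

*where $A$ is $\mathcal F_s$-measurable, $\lambda I\preceq A\preceq LI$, $\mathbb E[\xi\mid\mathcal F_s]=0$, and, for a structural $K$,*

$$\mathbb E\|b\|^2\le KB_s,\qquad\eta\,\mathbb E\|\xi\|^2\le KB_s+\tfrac\lambda4\,\mathbb E\|e_s\|^2.\tag{8}$$

*Then $\mathbb E\|e_t\|^2\lesssim B_t$ for all $t$.*

*Proof.* Put $\rho=\lambda\eta\le1/2$ and $M=\theta c^2\sum_{j=s}^{t-1}\mathbb E\|m_j\|^2$. Since $(t-s)\theta\le\rho/4$, unrolling (7) gives

$$B_t\ge(1-\theta)^{t-s}(B_s+M)\ge(1-\rho/4)(B_s+M).\tag{9}$$

We show that the error contracts faster than this. Write $e_t=u-\delta$, where

$$u=(I-\eta A)e_s-\eta\xi,\qquad\delta=\eta b+w^*(x_t)-w^*(x_s).$$

Because $\xi$ is conditionally centered, $\mathbb E\|u\|^2\le(1-\rho)^2\,\mathbb E\|e_s\|^2+\eta^2\,\mathbb E\|\xi\|^2$. By Cauchy–Schwarz, $\alpha\le c\beta$ and $(t-s)\beta\le2\eta$,

$$\mathbb E\|\delta\|^2\le2\eta^2\,\mathbb E\|b\|^2+2L^2\alpha^2(t-s)\sum_{j=s}^{t-1}\mathbb E\|m_j\|^2\lesssim\rho^2B_s+\rho M.$$

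Convexity gives $\|u-\delta\|^2\le\|u\|^2/(1-\rho)+\|\delta\|^2/\rho$. Hence, by (8), there is a structural $K_1$ such that

$$
\begin{aligned}
\mathbb E\|e_t\|^2&\le(1-\rho)\,\mathbb E\|e_s\|^2+2\eta^2\,\mathbb E\|\xi\|^2+\mathbb E\|\delta\|^2/\rho\\
&\le(1-\rho/2)\,\mathbb E\|e_s\|^2+K_1(\rho B_s+M).
\end{aligned}
$$

Choose a structural $K_2\ge4K_1$ with $\|e_0\|^2\le K_2B_0$. If $\mathbb E\|e_s\|^2\le K_2B_s$, then the last display and (9) give

$$\mathbb E\|e_t\|^2\le K_2(1-\rho/4)(B_s+M)\le K_2B_t.$$

Strong induction on $t$ completes the proof. $\square$

**Lemma B.3.** *For each $w\in\{y,p,z,r\}$, the error $e^w_t=w_t-w^*(x_t)$ satisfies $\mathbb E\|e^w_t\|^2\lesssim B_t$ for all $t$.*

*Proof.* We apply Lemma B.2 four times. The initial errors qualify by the definition of $\Delta_0$ and Lemma A.1, since $e^r_0=0$ and $e^p_0=-\nabla\ell(x_0)$. By (2) and (6), the updates have the required form, with the following data.

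| $w$ | $s$ | $\eta$ | $A$ | $b$ | $\xi$ |
|---|---|---|---|---|---|
| $y$ | $t-1$ | $\beta$ | $\int_0^1H(x_s,y^*(x_s)+\tau e^y_s)\,d\tau$ | $0$ | $\hat\nabla_yg_s-\nabla_yg_s$ |
| $p$ | $t-1$ | $\beta$ | $I$ | $p^*(x_s)-\nabla_xf_s$ | $\nabla_xf_s-\hat\nabla_xf_s$ |
| $z$ | $N\lfloor\frac{t-1}N\rfloor$ | $\gamma$ | $H_s$ | $H_sz^*(x_s)+\nabla_yf_s$ | $(\hat H_s-H_s)z_s+\hat\nabla_yf_s-\nabla_yf_s$ |
| $r$ | $P\lfloor\frac{t-1}P\rfloor$ | as in (6) | $I$ | $r^*(x_s)-J_sz^*(x_s)-J_se^z_s$ | $(J_s-\hat J_s)z_s$ |

*Biases.* Apart from the term $J_se^z_s$, each $b$ vanishes when $y_s=y^*(x_s)$, and it is Lipschitz in $y_s$ because $\|z^*\|\le L$. Since $J$ is bounded, we get $\|b\|\lesssim\|e^y_s\|$ for $p$ and $z$, and $\|b\|\lesssim\|e^y_s\|+\|e^z_s\|$ for $r$.

*Noises.* For $y$ and $p$ we have $\eta\,\mathbb E\|\xi\|^2\le S$. For the other two rows, use $\|z_s\|^2\le2L^2+2\|e^z_s\|^2$ and (3):

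$$
\begin{aligned}
z:&\quad\eta\,\mathbb E\|\xi\|^2\le2\gamma\sigma_{f_y}^2+2\gamma\sigma_{g_{yy}}^2\mathbb E\|z_s\|^2\le4L^2S+4c\,\mathbb E\|e^z_s\|^2,\\
r:&\quad\eta\,\mathbb E\|\xi\|^2\le P\beta\sigma_{g_{xy}}^2\mathbb E\|z_s\|^2\le2L^2S+2c\,\mathbb E\|e^z_s\|^2.
\end{aligned}
$$

Recall that $S\le B_s$ and $4c\le\lambda/4$. Taking the rows in the order $y,p,z,r$, condition (8) for each row follows from these bounds and the conclusions for the earlier rows. $\square$

### B.4 Proof of Theorem 5.4

Since $m_t-\nabla\ell(x_t)=e^p_t+e^r_t$, Lemma B.3 gives $\mathbb E\|m_t-\nabla\ell(x_t)\|^2\le CB_t$, with a structural $C$ that does not depend on $c$. Summing (7) and using $B_0-B_T\le\Delta_0$, we get

$$\sum_{t<T}B_t\le\frac{\Delta_0}\theta+TS+c^2\sum_{t<T}\mathbb E\|m_t\|^2.$$

Fix $c=\min\{1/(2L),\ \lambda/16,\ (2C)^{-1/2}\}$ and insert these two bounds into Lemma B.1. The momentum term on the right is absorbed by the one on the left, leaving

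$$\sum_{t<T}\mathbb E\|\nabla\ell(x_t)\|^2\le\frac{2\Delta_0}\alpha+\frac{C\Delta_0}\theta+CTS.$$

As $1/\theta\lesssim1/\alpha$, this is (4). $\square$

### B.5 Proof of Theorem 5.5

For $q\in(0,1]$, take

$$\gamma=\frac{cq}{1+\sigma_{g_{yy}}^2+\sigma_{g_{xy}}^2}\sqrt{\frac NT},\qquad\beta=\mu=\frac\gamma N,\qquad\alpha=c\beta.$$

These parameters have the stated orders, and they satisfy (3) because $T\ge N$. Substituting them gives

$$\frac{\Delta_0}{\alpha T}+S\lesssim(1+\sigma_{g_{yy}}^2+\sigma_{g_{xy}}^2)\left(\sqrt{\frac NT}\,\frac Dq+\frac{\sigma_{g_y}^2+\sigma_{f_x}^2+qP\sigma_{g_{xy}}^2}{\sqrt{NT}}\right).$$

If $P=1$ or $D=0$, choose $q=1/P$. Otherwise choose $q=1/\omega$. In that case $\sigma_{g_{xy}}^2\le\omega^2D$, so $qP\sigma_{g_{xy}}^2/\sqrt{NT}\le\omega D\sqrt{N/T}$. In every case, (4) gives (5) with the stated constant. $\square$

## C Proof of Proposition 5.7

Let $a=N^{-1/2}$, and let $\zeta$ be uniform on $[0,2\pi]$. For scalar $x$ and $y$, take

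$$f(x,y)=\tfrac12x^2-y,\qquad g(x,y;\zeta)=\tfrac12y^2-axy+\sqrt2\,y\sin(x+\zeta),$$

with exact derivatives of $f$ and batches of size one. The assumptions hold with the stated constants and variances. Moreover $y^*(x)=ax$, $z^*=1$ and $\nabla\ell(x)=x-a$. Start from $x_0=y_0=0$ and $z_0=1$, so that $\Delta_0=a^2/2=1/(2N)$.

Then $z_t=1$ for all $t$. The JVP used in period $k$ is $\xi_k-a$, where $\xi_k=\sqrt2\cos(x_{kN}+\zeta_k)$. Given the past, $\xi_k$ has mean $0$ and variance $1$, so the $\xi_k$ are centered and orthonormal.

The pair $(x_t,m_t)$ starts at zero and follows a linear recursion with deterministic coefficients, driven by these JVPs. For each $t<T=N^2$ there are therefore deterministic numbers $\phi_k$ with $x_t=\sum_{k<N}\phi_k(a-\xi_k)$. Putting $\Phi=\sum_{k<N}\phi_k$, we obtain

$$\mathbb E|\nabla\ell(x_t)|^2=a^2(1-\Phi)^2+\sum_{k<N}\phi_k^2\ge\frac{(1-\Phi)^2+\Phi^2}N\ge\frac1{2N}.$$

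The expression inside the $\mathcal O$ in (5) equals $\frac52N^{-3/2}$, so the ratio of the two is at least $\sqrt N/5$. Since $\omega=\sqrt{1+2N}\le\sqrt{3N}$, this is at least $\omega/9$. $\square$
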